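# Seven Samples Reveal the Shared Geometry of Smooth Low-Rank Matrix Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix generators such as CoreFlow estimate row and column subspaces shared by all samples, and then fit a flow in the resulting coordinates. Their theory assumes that such subspaces exist. We remove this assumption for the *cross model*, which keeps the core and the two blocks adjacent to it. Suppose the data are an affine image of a latent vector whose covariance is at most $\kappa$ times its inverse Fisher information. We prove that every pair of subspaces that fits seven training matrices in spectral norm also fits the distribution. In particular, the rank-$14r$ spectral estimator on seven samples has, with probability $0.9$, squared error $O(\kappa)$ times that of a rank-$r$ SVD recomputed for every test matrix. The bound involves no dimension, eigengap or moment above the second, and the factor $\kappa$ is necessary. Missing entries add an explicit term.

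For all log-concave laws, and more generally under a fourth-moment condition, a deflation algorithm attains the factor $1+\varepsilon$ at rank $O(r/\varepsilon^2)$ from $O(\log(2r/\varepsilon))$ samples. Under the fourth-moment condition alone, order $\log r$ samples are necessary.

## 1 Introduction

Physical fields and images are often stored as large matrices, and often only a few of them are available for training. CoreFlow, proposed by Wu, Zhu and Xie [1], treats this setting in two stages. It first learns shared factors $U,V$ with $M\approx USV^\top$, and then trains a flow on the small core $S$.

The analysis in [1] assumes that the shared factors exist. What one sees in a single sample is weaker, namely a decaying spectrum. The two properties differ: if $u,v$ are independent standard Gaussian vectors, then $uv^\top$ has rank one but no preferred subspaces. The authors of [1] name the reliance on shared geometry as the limitation of their method, and they leave recovery from incomplete matrices open. Their subspace bound also requires a sample size at least of the order of the side length. We therefore ask: *when do low-rank samples force shared subspaces, and how many samples does it take to find them?*

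The answer needs one change to the model. In bases adapted to $U$ and $V$, a matrix has four blocks. CoreFlow keeps one of them. The cross model keeps three and discards only the block orthogonal to both subspaces. Without the two extra blocks, the results below fail even for rank-one Gaussian matrices (Proposition 5.3).

Our *contributions* are as follows.

(i) *Generalization from seven samples.* If the latent Fisher information is bounded relative to the inverse covariance, then all subspaces that fit seven samples in spectral norm have small cross error on new data (Theorem 4.2). This proves that shared geometry exists and that a spectral method finds it, also when entries are missing independently at random (Corollary 4.3). The assumption allows multimodal and heavy-tailed laws. For affine images of unconditional log-concave laws, nineteen samples suffice.

(ii) *The sample complexity without smoothness.* Under a fourth-moment condition with constant $K$, a deflation algorithm comes within a factor $1+\varepsilon$ of the per-sample rank-$r$ SVD. It uses $O(K\log(2Kr/\varepsilon))$ samples and rank $O(K^2r/\varepsilon^2)$ (Theorem 4.6). Every log-concave law has $K=13$. For $K\ge12$, order $K\log r$ samples are necessary in the fourth-moment class.

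For centered Gaussian laws, integration by parts relates training and test error directly. This is not available for other laws. We instead take a random complex combination of three samples, which leaves one real combination of them unobserved. A Cramér–Rao argument along that combination controls the *square root* of the test-error form. Two independent triples then control the form itself, and a seventh sample handles the mean.

### 1.1 Related Works

*Shared subspaces.* The two-sided objective of [1] is the generalized low-rank approximation of Ye [2]. The cross model is the tangent space used in dynamical low-rank approximation [3], and it has the additive form of two-way factor models [4]. Recent work studies optimal estimation of common subspaces in signal-plus-noise models [5, 6]. One-sided completion [7] recovers a subspace from many sparsely observed vectors. These statistical results assume that the subspace exists. Our comparison with the truncated SVD is modeled on randomized linear algebra [8].

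*Matrix spaces of bounded rank.* Flanders' argument [9] shows that a linear space of real matrices of rank at most $r$ lies in the cross of any element of maximal rank; see also [10]. Theorem 4.2 is a stable, statistical form of this fact. Our Lemma A.1 is a variant of operator scaling [11], close to the doubly substochastic scaling of Franks, Soma and Goemans [12].

*Noncommutative Khintchine inequalities.* Splitting a random matrix series into a row part and a column part goes back to Lust-Piquard and Pisier [13]. The inequality was extended to exponents below one in [14] and to interpolation spaces in [15]. Obtaining it from fourth moments is the approach of Haagerup and Musat [16]. These results start from known coefficients, whereas we learn the splitting from a few samples. Our resolvent computation is of a kind that is standard for Gaussian matrices [17].

## 2 Preliminaries

### 2.1 Scores and Fisher information

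A random vector $\xi\in\mathbb R^D$ has a *score* $\psi(\xi)\in L^2$ if
$$\mathbb E\nabla F(\xi)=\mathbb E[F(\xi)\psi(\xi)]\qquad\text{for all }F\in C_c^\infty(\mathbb R^D).$$
The score is unique and centered. For a smooth density $p$ it equals $-\nabla\log p$. The *Fisher information* is $J(\xi)=\mathbb E[\psi\psi^\top]$. The Cramér–Rao inequality reads $\operatorname{Cov}(\xi)\succeq J(\xi)^{-1}$, with equality for Gaussian vectors.

### 2.2 Results from the literature

Besides standard linear algebra and Brouwer's theorem, we use three facts. They are needed only for the examples and for missing entries.

**(F1)** If three independent real random variables have densities of total variation $b_1,b_2,b_3$, their sum has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$ [18]. A log-concave density on $\mathbb R$ with variance one is bounded by one [19].

**(F2)** If $x$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}(x^\top Qx)\le8\|Q\|_F^2$ for every symmetric $Q$ [20, Theorem 1.2].

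**(F3)** Let an $m_1\times m_2$ matrix $\Xi$ have independent centered entries bounded by $b$. If the variances in each row and each column sum to at most $s^2$, then $\mathbb E\|\Xi\|_2^2\le C(s^2+b^2\log(m_1+m_2))$ [21].

## 3 Algorithm

### 3.1 Settings and Goal

Let $M\sim p_M$ be a random real $m_1\times m_2$ matrix with finite second moments, and let $M_1,M_2,\dots$ be independent copies. For subspaces $U\subseteq\mathbb R^{m_1}$ and $V\subseteq\mathbb R^{m_2}$, define the cross and its loss by
$$\mathcal T(U,V)=\{W:P_U^\perp WP_V^\perp=0\},\qquad \mathcal L(U,V)=\mathbb E\|P_U^\perp MP_V^\perp\|_F^2 .$$
The expectation is over a new sample only. If both subspaces have dimension $R$, the cross has dimension $R(m_1+m_2-R)$.

**Goal.** We compare $\mathcal L$ with the error of an SVD adapted to each sample,
$$\tau_r=\mathbb E\sum_{j>r}\sigma_j(M)^2,\qquad r\ge1 .$$
Every matrix in the cross has rank at most $2R$, so $\tau_{2R}\le\mathcal L(U,V)$. We seek the converse $\mathcal L(U,V)=O(\tau_r)$ with $R=O(r)$, using as few samples as possible.

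**Notation.** $P_U$ is the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_4}$ are the spectral, Frobenius and Schatten-4 norms. The letters $C,C_0,C_1,\dots$ denote universal constants. We put
$$\Phi(\lambda)=\mathbb E\sum_j\min\{\sigma_j(M)^2,\lambda\},\qquad\text{so that}\qquad\Phi(\lambda)\le\tau_r+r\lambda .$$
For a random matrix $Y$, let $C_L(Y)=\mathbb E[YY^\top]$, $C_R(Y)=\mathbb E[Y^\top Y]$ and $v(Y)=\max\{\|C_L(Y)\|_2,\|C_R(Y)\|_2\}$.

### 3.2 Stage I: learning the cross from small batches

The first method is the Tucker initialization of [1], run on one small batch with a larger rank.

> **Algorithm 1 (one batch).** Given $r$ and matrices $M_1',\dots,M_n'$, set $R=2nr$. Return the span $\hat U$ of the leading $R$ eigenvectors of $\sum_iM_i'M_i'^\top$ and the span $\hat V$ of those of $\sum_iM_i'^\top M_i'$.

For complete data, $M_i'=M_i$. If each entry is observed with probability $p$, then $M_i'$ is the zero-filled matrix divided by $p$. A rank above the ambient dimension means the whole space.

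The second method repeats this step on residuals, with decreasing ranks.

> **Algorithm 2 (deflation).** Given $r,K,\varepsilon$, set $b=\lceil C_1K\rceil$, $d=C_2Kr/\varepsilon^2$, $L=\lceil\log_2(121d)\rceil$, $U_0=\{0\}$ and $V_0=\{0\}$. For $t=0,\dots,L-1$:
>
> 1. Draw $b$ new samples and form the residuals $Z_i=P_{U_t}^\perp M_iP_{V_t}^\perp$.
> 2. Set $\hat C_L=b^{-1}\sum_iZ_iZ_i^\top$, $\hat C_R=b^{-1}\sum_iZ_i^\top Z_i$ and $R_t=\lfloor C_3Kd\,2^{-t}\rfloor$.
> 3. Obtain $U_{t+1},V_{t+1}$ by adding the leading $R_t$ eigenvectors of $\hat C_L,\hat C_R$ to $U_t,V_t$. Omit eigenvectors with eigenvalue zero.
>
> Return $(\hat U,\hat V)=(U_L,V_L)$.

### 3.3 Stage II: flow matching in cross coordinates

Project the training matrices onto $\mathcal T(\hat U,\hat V)$ and express them in an orthonormal basis. Let $p_s^*$ be the law of these coordinates for a new sample. Flow matching [22], or any other generator, gives an estimate $\hat p_s$. Mapping the coordinates back gives a matrix law $\hat p_M$.

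## 4 Theoretical Properties

We first treat smooth laws, then laws with a fourth-moment bound, and finally the generation error. All proofs are in Appendix A.

**Assumption 4.1 ($(\kappa,k)$-smoothness).** Let $\kappa\ge1$ and $k\in\mathbb N$. We have $M=\bar M+\mathcal Dx$, where $\bar M$ is a fixed matrix, $\mathcal D$ is a linear map, and $x\in\mathbb R^D$ is centered. With $x_1,\dots,x_k$ independent copies of $x$,
$$\operatorname{Cov}(x)\preceq\kappa I,\qquad J\Big(\frac{x_1+\dots+x_k}{\sqrt k}\Big)\preceq I .$$

The basic case is $k=1$. Larger $k$ admits densities with jumps. The mean, the latent dimension and the map $\mathcal D$ are arbitrary and unknown. The assumption makes no reference to rows, columns or rank.

**Theorem 4.2 (Uniform generalization).** *Let Assumption 4.1 hold, let $n=6k+1$, and fix $\lambda>0$. There is a function $\Lambda$ of $M_1,\dots,M_n$ with*
$$\mathbb E\Lambda\le85\,k\kappa\,\Phi(\lambda)$$
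*such that $\mathcal L(U,V)\le\Lambda$ for all subspaces $U,V$ satisfying*
$$\|P_U^\perp[M_1\ \cdots\ M_n]\|_2^2\le\lambda,\qquad\|P_V^\perp[M_1^\top\ \cdots\ M_n^\top]\|_2^2\le\lambda. \tag{1}$$

The subspaces may have any dimension and may depend on the data in any way. This makes the theorem applicable to corrupted inputs.

**Corollary 4.3 (Complete, perturbed and incomplete matrices).** *Let Assumption 4.1 hold and let $n=6k+1$. Run Algorithm 1 on $M_i'=M_i+\Xi_i$, where the errors may depend on the data and satisfy $\mathbb E\|\Xi_i\|_2^2\le\zeta$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal L(\hat U,\hat V)\le\frac{850\,k\kappa}{\delta^2}\,(\tau_r+4nr\zeta).$$
*Complete data have $\zeta=0$. Let $m=\max(m_1,m_2)$, and suppose that entries are observed with probability $p\ge\log(2m)/m$, independently of each other and of the data. Then one can take*
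$$\zeta=\frac{Cm}{p}\,\mathbb E\max_{j,l}M_{jl}^2 .$$

**Remark 4.4.** For $k=1$, the corollary uses seven matrices and rank $14r$. Suppose also that the matrices are square with entries bounded by one, and fix $\kappa$ and $\delta$. Then $O(rm/\eta+m\log m)$ observed entries in total give $\mathcal L=O(\tau_r)+\eta m^2$. Since $\mathcal L$ decreases when the subspaces grow, adding the subspaces from independent runs reduces the failure probability exponentially.

The next assumption allows discrete laws.

**Assumption 4.5 ($K$-regularity).** Let $K\ge1$. For all deterministic square matrices $A,B$, the matrix $Y=AMB$ satisfies
$$\mathbb E(YY^\top)^2\preceq K\,v(Y)\,C_L(Y),\qquad\mathbb E(Y^\top Y)^2\preceq K\,v(Y)\,C_R(Y).$$

**Theorem 4.6 (Near-optimal error from logarithmically many samples).** *There are universal choices of $C_1,C_2,C_3$ with the following property. Let Assumption 4.5 hold and let $\varepsilon\in(0,1]$. Algorithm 2 uses $O(K\log(2Kr/\varepsilon))$ complete samples and returns subspaces of dimension $O(K^2r/\varepsilon^2)$. With probability at least $0.9$,*
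$$\mathcal L(\hat U,\hat V)\le(1+\varepsilon)\,\tau_r .$$

Both guarantees transfer to generation through an elementary identity.

**Proposition 4.7 (End-to-end error).** *For every $\hat p_s$ with finite second moments,*
$$W_2^2(p_M,\hat p_M)=\mathcal L(\hat U,\hat V)+W_2^2(p_s^*,\hat p_s).$$
*Moreover, $\tau_r$ is the minimum of $W_2^2(p_M,\nu)$ over all laws $\nu$ on matrices of rank at most $r$.*

**Remark 4.8.** The benchmark $\tau_r$ thus covers every rank-$r$ generator, including those whose singular vectors change from sample to sample. Our sample bounds concern the first term. The second term is the error of Stage II, which has its own sample requirements.

## 5 Examples and Lower Bounds

We verify the assumptions for several families and then show which features of the theorems are necessary. A law is *unconditional* if it is invariant under sign changes of its coordinates.

**Proposition 5.1 (Smooth laws).** *Let $M$ be any affine image of a random vector $x$.*

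1. *If $x=x_0+z$, where $z\sim\mathcal N(0,I)$ is independent of $x_0$ and $\operatorname{Cov}(x_0)\preceq s^2I$, then $M$ is $(1+s^2,1)$-smooth.*
2. *If $x$ has a positive density with $\ell$-Lipschitz score and $\operatorname{Cov}(x)\preceq s^2I$, then $M$ is $(\ell s^2,1)$-smooth.*
3. *If $x$ is log-concave, and is unconditional or has independent coordinates, then $M$ is $(18,3)$-smooth.*

In the first case $x_0$ is otherwise arbitrary. After rescaling, this case includes the linear flow-matching interpolant at every positive noise level. In the third case Corollary 4.3 uses nineteen samples.

**Proposition 5.2 (Regular laws).** *Every log-concave random matrix is $13$-regular. An affine image of independent variables with mean zero, variance one and fourth moments at most $\beta$ is $(\beta+6)$-regular.*

**Proposition 5.3 (Lower bounds).** *Consider $m\times m$ matrices and subspaces of dimension at most $R<m$.*

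1. *For every $\kappa\ge1$, some $(\kappa,1)$-smooth law has $\tau_1>0$ and $\mathcal L(U,V)\ge\kappa(1-R/m)^2\tau_1$ for all $U,V$.*
2. *Let $K\ge12$, $m>r$ and $N\le(K\log r)/8$. For every estimator using $N$ samples, some $K$-regular law has $\tau_r=0$ and*
$$\mathbb P\{\mathcal L(\hat U,\hat V)=0\}\le e^{-\sqrt r}+\frac{2R}{m-r}.$$
3. *Let $N<r\le m$. For every estimator using $N$ samples, there is a Gaussian law of rank-one matrices, with $\mathbb E\|M\|_F^2=r$ and an exact two-sided model of rank $r$, such that*
$$\mathbb E\|M-P_{\hat U}MP_{\hat V}\|_F^2\ge(r-N)\Big(1-\frac R{m-N}\Big).$$

### 5.1 Discussion

*What the lower bounds show.* By part 1, the factor $\kappa$ remains even with unlimited data. By part 2, fourth moments alone give no finite approximation factor from $o(\log r)$ samples. By part 3, the two-sided model needs order $r$ samples even when it is exact. With $r=m$ it allows no compression, although the samples have rank one.

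*The batch size matters.* At a fixed rank, the spectral initializer can fail on a large batch. Let $M=a\,e_1g^\top+g'e_1^\top$, where $g,g'$ are independent standard Gaussian vectors in $e_1^\perp$ and $a^2>m$. For $R<m$, the leading $R$-dimensional eigenspace of $C_R(M)$ is orthogonal to $e_1$. The population spectral estimator has loss $m-R$, although $\tau_2=0$. Algorithm 1 with seven samples and $r=2$ has loss zero almost surely.

## 6 Conclusions

For smooth or log-concave matrix laws, shared cross geometry follows from the approximate low rank of individual samples. It can be learned from a constant number of samples in the first case and a logarithmic number in the second, independently of the matrix size. The price is a coordinate space of dimension of order $r(m_1+m_2)$, so the results are useful when $r\ll\min(m_1,m_2)$. The constants have not been optimized.

We do not know whether a constant number of samples suffices for every log-concave law. By Corollary 4.3, it would be enough to prove Assumption 4.1 for all such laws with universal $\kappa$ and $k$.

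## Appendix A: Proofs

### Proof of Theorem 4.2

For a complex $m_1\times m_2$ matrix $X$, set
$$A_X=\lambda(\lambda I+XX^*)^{-1},\qquad B_X=\lambda(\lambda I+X^*X)^{-1},\qquad q_X(W)=\operatorname{tr}(A_XWB_XW^\top).$$
Then $q_X$ is a nonnegative quadratic form on real matrices $W$, bounded by $\|W\|_F^2$.

**Step 1: an identity on the training matrices.** Split the first $3k$ samples into groups $I_1,I_2,I_3$ of size $k$, and put
$$H_a=k^{-1/2}\sum_{i\in I_a}M_i=\sqrt k\,\bar M+\mathcal D\xi_a .$$
The $\xi_a$ are independent, and each has Fisher information at most $I$.

For $g\in\mathbb C^3$, let $X=\sum_ag_aH_a$ and $G=X^*(\lambda I+XX^*)^{-1}$. Since $X$ is holomorphic in $g$,
$$\frac{\partial G}{\partial\bar g_a}=\big[I-X^*(\lambda I+XX^*)^{-1}X\big]H_a^\top(\lambda I+XX^*)^{-1}=\lambda^{-1}B_XH_a^\top A_X .$$
Hence $q_X(H_a)=\lambda\,\partial_{\bar g_a}\operatorname{tr}(H_aG)$.

The divergence theorem gives $\int_{|g|\le1}\partial_{\bar g_a}F=\frac12\int_{|g|=1}g_aF$. The unit sphere of $\mathbb C^3$ has area six times the volume of the unit ball. Summing over $a$, and using uniform averages, we obtain
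$$\mathbb E_{|g|\le1}\sum_aq_X(H_a)=3\lambda\,\mathbb E_{|g|=1}\operatorname{tr}(XG)=3\,\mathbb E_{|g|=1}\sum_j\frac{\lambda\sigma_j(X)^2}{\lambda+\sigma_j(X)^2}. \tag{2}$$

Write $M_i=L_i+E_i$, where $L_i$ contains the singular components with $\sigma_j^2>\lambda$. We have $X=\sum_{i\le3k}\alpha_iM_i$ with $\sum_i|\alpha_i|^2=|g|^2$. For $|g|=1$, the Eckart–Young theorem and Cauchy–Schwarz bound the last sum in (2) by
$$\lambda\sum_{i\le3k}\operatorname{rank}L_i+\Big\|\sum_{i\le3k}\alpha_iE_i\Big\|_F^2\le\sum_{i\le3k}\sum_j\min\{\sigma_j(M_i)^2,\lambda\}.$$
From now on, let $g$ be uniform in the unit ball and independent of the samples. Then
$$\mathbb E\sum_aq_X(H_a)\le9k\,\Phi(\lambda). \tag{3}$$

**Step 2: the unobserved combination.** Define the symmetric $D\times D$ matrix $T\succeq0$ by $u^\top Tu=q_X(\mathcal Du)$. It is bounded. We claim that
$$\|\mathbb ET^{1/2}\|_F^2\le9k\,\Phi(\lambda). \tag{4}$$

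Choose, measurably in $g$, an orthonormal basis $c,c',c''$ of $\mathbb R^3$ with $c$ orthogonal to $\operatorname{Re}g$ and $\operatorname{Im}g$. Put
$$y=\sum_ac_a\xi_a,\qquad z=\Big(\sum_ac_a'\xi_a,\ \sum_ac_a''\xi_a\Big),\qquad\Psi=\sum_ac_a\psi(\xi_a).$$
Since $\sum_ac_ag_a=0$, both $X$ and $T$ are functions of $(g,z)$ alone. The three scores are independent and centered, so $\mathbb E[\Psi\Psi^\top]\preceq I$.

For fixed $g$, the definition of the score gives $\mathbb E\nabla_yF(y,z)=\mathbb E[F(y,z)\Psi]$. Apply this to $h(z)$ and $y_jh(z)$ with $h\in C_c^\infty$. A cutoff in $y$ justifies these choices, since $y$ and $\Psi$ are square integrable. We get
$$\mathbb E[\Psi\mid g,z]=0,\qquad\mathbb E[y\Psi^\top\mid g,z]=I .$$
Thus $\tilde y=y-\mathbb E[y\mid g,z]$ also satisfies $\mathbb E[\tilde y\Psi^\top\mid g,z]=I$.

The matrix $\sum_ac_aH_a$ equals $\mathcal D\tilde y$ plus a function of $(g,z)$, and $\tilde y$ is conditionally centered. Also $\sqrt{q_X}$ is a seminorm and $|c|=1$. Therefore, by (3),
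$$\mathbb E[\tilde y^\top T\tilde y]\le\mathbb E\,q_X\Big(\sum_ac_aH_a\Big)\le\mathbb E\sum_aq_X(H_a)\le9k\,\Phi(\lambda).$$
Let $\Theta=\mathbb ET^{1/2}$, a deterministic symmetric matrix. Then
$$\|\Theta\|_F^2=\mathbb E\operatorname{tr}(\Theta T^{1/2})=\mathbb E\langle T^{1/2}\tilde y,\Theta\Psi\rangle\le\big(\mathbb E[\tilde y^\top T\tilde y]\big)^{1/2}\big(\mathbb E|\Theta\Psi|^2\big)^{1/2}\le\sqrt{9k\Phi(\lambda)}\,\|\Theta\|_F .$$
This proves (4).

**Step 3: two independent batches.** Construct an independent copy $T'$ of $T$ from the next $3k$ samples and a new $g$. Put
$$\hat A=\lambda\Big(\lambda I+\sum_{i\le6k}M_iM_i^\top\Big)^{-1},\qquad\hat B=\lambda\Big(\lambda I+\sum_{i\le6k}M_i^\top M_i\Big)^{-1},$$
and define the symmetric matrix $\hat T$ by $u^\top\hat Tu=\operatorname{tr}\big(\hat A(\mathcal Du)\hat B(\mathcal Du)^\top\big)$.

Since $|g|\le1$, Cauchy–Schwarz gives $XX^*\preceq\sum_{i\le3k}M_iM_i^\top$, and likewise for $X^*X$. Hence $\hat A\preceq A_X$ and $\hat B\preceq B_X$, so $\hat T\preceq T$. In the same way, $\hat T\preceq T'$. The square root is operator monotone, so
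$$\operatorname{tr}\hat T\le\operatorname{tr}(T^{1/2}\hat T^{1/2})\le\operatorname{tr}(T^{1/2}T'^{1/2}).$$
Independence and (4) now give
$$\mathbb E\operatorname{tr}\hat T\le\|\mathbb ET^{1/2}\|_F^2\le9k\,\Phi(\lambda). \tag{5}$$

**Step 4: projections and the mean.** Let $U,V$ satisfy (1), and write $P=P_U^\perp$, $Q=P_V^\perp$. Then $P\hat A^{-1}P\preceq2I$. Equivalently, $\hat A^{-1/2}P\hat A^{-1/2}\preceq2I$, that is, $P\preceq2\hat A$. Similarly $Q\preceq2\hat B$. Consequently
$$\|P(\mathcal Du)Q\|_F^2\le4u^\top\hat Tu\qquad\text{for all }u .$$
As $x$ is centered with covariance at most $\kappa I$, this gives
$$\mathcal L(U,V)\le4\kappa\operatorname{tr}\hat T+\|P\bar MQ\|_F^2 .$$

For the mean, use the last sample: $\bar M=M_n-\mathcal Dx_n$. The $j$th singular value of $PM_nQ$ is at most $\sigma_j(M_n)$, and by (1) it is at most $\sqrt\lambda$. Thus $\mathcal L(U,V)\le\Lambda$, where
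$$\Lambda=4\kappa\operatorname{tr}\hat T+\Big[\Big(\sum_j\min\{\sigma_j(M_n)^2,\lambda\}\Big)^{1/2}+2\big(x_n^\top\hat Tx_n\big)^{1/2}\Big]^2 .$$
This quantity does not depend on $U,V$, and it depends on $x_n$ only through $M_n$. The vector $x_n$ is independent of $\hat T$. Minkowski's inequality and (5) yield
$$\mathbb E\Lambda\le\big[36k\kappa+(1+6\sqrt{k\kappa})^2\big]\Phi(\lambda)\le85\,k\kappa\,\Phi(\lambda).\qquad\blacksquare$$

### Proof of Corollary 4.3

Let $[M]$ and $[\Xi]$ denote the horizontal concatenations, and put $t_i=\sum_{j>r}\sigma_j(M_i)^2$. The matrix $[M]$ is within squared Frobenius distance $\sum_it_i$ of a matrix of rank at most $nr$. Hence $\sigma_{R+1}([M])^2\le\sum_it_i/(nr)$. By Weyl's inequality,
$$\|P_{\hat U}^\perp[M]\|_2^2\le\big(\sigma_{R+1}([M])+2\|[\Xi]\|_2\big)^2\le\frac2{nr}\sum_it_i+8\sum_i\|\Xi_i\|_2^2 .$$
The same upper bound holds for the transposes. Its expectation is at most $2\tau_r/r+8n\zeta$.

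Take $\lambda=(4\tau_r/r+16n\zeta)/\delta$. By Markov's inequality, (1) holds with probability at least $1-\delta/2$, and so does $\Lambda\le170k\kappa\Phi(\lambda)/\delta$. Since $\Phi(\lambda)\le5(\tau_r+4nr\zeta)/\delta$, the claim follows. If $\tau_r=\zeta=0$, then (1) holds for all $\lambda>0$, and we let $\lambda\downarrow0$.

For missing entries, condition on $M$ and put $a=\max_{j,l}|M_{jl}|$. Fact (F3) applies with $b=a/p$ and $s^2=ma^2/p$. The condition on $p$ gives $b^2\log(2m)\le s^2$. Taking expectations gives the stated $\zeta$. $\blacksquare$

### Proof of Theorem 4.6

A *cut* of a random matrix $Z$ is a matrix $PZQ$, where $P,Q$ are deterministic orthogonal projections. Its *size* is $\dim\ker P+\dim\ker Q$. Let $f(Z,\mu)$ be the least size of a cut with $v\le\mu$.

A *contraction* of $Z$ is a matrix $FZG$ with deterministic square $F,G$ of spectral norm at most one. It increases neither $v$ nor any singular value. Cuts transfer to contractions as follows. Given a cut $P_0ZQ_0$, let $P,Q$ be the projections with kernels $F\ker P_0$ and $G^\top\ker Q_0$. Then
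$$P(FZG)Q=PF\,(P_0ZQ_0)\,GQ. \tag{6}$$
So $FZG$ has a cut, with kernels of no larger dimension, that is a contraction of $P_0ZQ_0$.

Under Assumption 4.5, every contraction $Y$ of $M$ is $K$-regular and satisfies
$$\mathbb E\|Y\|_{S_4}^4\le K\,v(Y)\,\mathbb E\|Y\|_F^2,\qquad\mathbb E\|Y\|_F^2\le\tau_r+\big(r\,\mathbb E\|Y\|_{S_4}^4\big)^{1/2}. \tag{7}$$
The first bound is the trace of the assumption. The second applies Cauchy–Schwarz to the leading $r$ singular values.

**Lemma A.1 (Truncated scaling).** *Let $Z$ have finite second moments and let $\lambda>0$. There are symmetric matrices $0\prec A,B\preceq I$ such that $Y=AZB$ has $v(Y)\le\lambda$. Moreover, $C_L(Y)$ acts as $\lambda I$ on $U_A=\operatorname{range}(I-A)$, $C_R(Y)$ acts as $\lambda I$ on $U_B=\operatorname{range}(I-B)$, and*
$$\dim U_A+\dim U_B\le3f(Z,\lambda/2).$$

*Proof.* Let $h(u)=\min\{1,\sqrt{\lambda/u}\}$, with $h(0)=1$. The map
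$$(A,B)\mapsto\big(h(\mathbb E[ZB^2Z^\top]),\ h(\mathbb E[Z^\top A^2Z])\big)$$
is continuous and preserves the compact convex set $\{0\preceq A,B\preceq I\}$. By Brouwer's theorem it has a fixed point, which is positive definite because $h>0$. At this point, $C_L(Y)$ is obtained from $\mathbb E[ZB^2Z^\top]$ by replacing each eigenvalue $u$ with $\min(u,\lambda)$. The space $U_A$ is spanned by the eigenvectors with $u>\lambda$. The same holds on the right. This proves everything except the dimension bound.

Take a cut of $Z$ attaining $f(Z,\lambda/2)$, with kernel dimensions $a_1,a_2$. By (6), some cut $PYQ$ has $v\le\lambda/2$ and kernel dimensions at most $a_1,a_2$. For $W=U_A\cap\operatorname{range}P$,
$$\lambda\dim W=\mathbb E\|P_WY(I-Q)\|_F^2+\mathbb E\|P_WYQ\|_F^2\le\lambda a_2+\tfrac\lambda2\dim W .$$
Hence $\dim U_A\le a_1+\dim W\le a_1+2a_2$. By symmetry, $\dim U_B\le a_2+2a_1$. $\square$

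**Lemma A.2 (One round).** *Let $Z$ be $K$-regular and let $\mu>0$. Form $\hat C_L,\hat C_R$ from $b$ independent copies $Z_i$ of $Z$. There is a random variable $\nu$ with $\mathbb E\nu\le(48K/b)f(Z,\mu)$ such that*
$$f(PZQ,50\mu)\le\nu$$
*for all orthogonal projections with $\|P\hat C_LP\|_2\le2\mu$ and $\|Q\hat C_RQ\|_2\le2\mu$. Here $f$ is computed with $P,Q$ held fixed.*

*Proof.* Apply Lemma A.1 with $\lambda=2\mu$. Put $Y_i=AZ_iB$, $\Gamma=b^{-1}\sum_iY_iY_i^\top$, $\Delta=\Gamma-C_L(Y)$ and $\Pi=P_{U_A}$. Regularity gives
$$\mathbb E\|\Delta\Pi\|_F^2\le b^{-1}\operatorname{tr}\big(\Pi\,\mathbb E(YY^\top)^2\big)\le K\lambda^2\dim U_A/b .$$
Let $\mathcal B$ be spanned by the right singular vectors of $\Delta\Pi$ with singular value above $\lambda/4$, and let $\nu_L=\dim\mathcal B$. Then $\mathbb E\nu_L\le16K\dim U_A/b$.

Let $P'$ project onto $\{w\in\operatorname{range}P:\Pi A^{-1}w\perp\mathcal B\}$. This space has codimension at most $\nu_L$ in $\operatorname{range}P$. For $w$ in it, put $z=A^{-1}w$ and $u=\Pi z$. Since $A$ commutes with $\Pi$ and is the identity on $U_A^\perp$, we have $z-u=(I-\Pi)w$. Also
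$$|\Delta u|\le\tfrac\lambda4|u|,\qquad u^\top\Gamma u\le\tfrac54\lambda|u|^2,\qquad z^\top\Gamma z\le w^\top\hat C_Lw\le\lambda|w|^2 .$$
Using $C_L(Y)u=\lambda u$ and Cauchy–Schwarz for $\Gamma$, we get
$$\lambda|u|^2=u^\top\Gamma z-u^\top\Delta z\le\tfrac{\sqrt5}2\lambda|u||w|+\tfrac\lambda4|u|(|u|+|w|).$$
Thus $|u|\le2|w|$ and $|z|^2\le5|w|^2$. In other words, $\|A^{-1}P'\|_2^2\le5$.

Construct $Q'$ and $\nu_R$ in the same way. Then $P'ZQ'=(P'A^{-1})Y(B^{-1}Q')$ has $v\le25\lambda=50\mu$. It is the cut of $PZQ$ by the projections $I-P+P'$ and $I-Q+Q'$, so its size is at most $\nu=\nu_L+\nu_R$. The dimension bound of Lemma A.1 completes the proof. $\square$

We now prove the theorem. Choose $C_1$ so that $\gamma=48K/b\le1/80000$. Fix $\tau'>\tau_r$ and put $\mu_t=50^t\tau'/d$. Let $Z^{(t)}=P_{U_t}^\perp MP_{V_t}^\perp$. Its moments are always taken over a new $M$, with the past batches fixed. We will have $C_2\ge1$, so $d\ge Kr$.

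**Initialization.** Apply Lemma A.1 to $M$ with $\lambda=\mu_0$. By (7), $e=\mathbb E\|Y\|_F^2$ satisfies $e\le\tau'+\sqrt{rK\mu_0e}$. Hence
$$e\le2\tau'+rK\mu_0\le3d\mu_0 .$$
Each of $U_A,U_B$ therefore has dimension at most $3d$. The cut
$$N_0=P_{U_A}^\perp MP_{U_B}^\perp=P_{U_A}^\perp YP_{U_B}^\perp$$
has size $\rho_0\le6d$. It satisfies $v(N_0)\le\mu_0$ and $\mathbb E\|N_0\|_{S_4}^4\le3Kd\mu_0^2$.

For $t\ge1$, let $\rho_t=f(Z^{(t)},\mu_t)$, and let $N_t$ be a cut attaining it. For $t\ge0$, put
$$w_t=\big(\mathbb E\|N_t\|_{S_4}^4\big)^{1/4},\qquad\bar\rho_t=120d\,(2\gamma)^t .$$

**Fourth moments.** The matrix $N_{t+1}$ is a contraction of $Z^{(t)}$. By (6), it has a cut $PN_{t+1}Q$ of size at most $\rho_t$ that is a contraction of $N_t$. The two remaining pieces are $(I-P)N_{t+1}$ and $PN_{t+1}(I-Q)$. Each has $v\le\mu_{t+1}$ and expected squared Frobenius norm at most $\mu_{t+1}\rho_t$. By (7),
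$$w_{t+1}\le w_t+2(K\mu_{t+1}^2\rho_t)^{1/4}.$$
Since $50^2\cdot2\gamma\le1/16$, summing a geometric series gives a numerical constant $C_0\ge1$ with
$$w_t^4\le C_0Kd\mu_0^2\qquad\text{whenever }\rho_s\le\bar\rho_s\text{ for all }s<t. \tag{8}$$
Set $C_2=C_0$.

**Probabilities.** Let $G_t$ be the event that, in round $t$, each of $\hat C_L,\hat C_R$ has at most $R_t$ eigenvalues above $2\mu_t$. On $G_t$, the new projections satisfy the hypothesis of Lemma A.2. Hence $\mathbb E[\rho_{t+1}\mathbf 1_{G_t}\mid\text{past}]\le\gamma\rho_t$. Iterating and applying Markov's inequality, we obtain for $t\ge1$
$$\mathbb P\big(G_0\cap\dots\cap G_{t-1}\cap\{\rho_t>\bar\rho_t\}\big)\le2^{-t}/20. \tag{9}$$

Now fix a past with $\rho_s\le\bar\rho_s$ for all $s\le t$. Apply the projections defining $N_t$ to the $b$ residuals of round $t$, and call the results $N_{t,i}$. This changes their horizontal and vertical concatenations by matrices of rank at most $b\rho_t$. The two empirical second moments of the $N_{t,i}$ have squared Frobenius norm at most $b^{-1}\sum_i\|N_{t,i}\|_{S_4}^4$. So, on either side, the number of eigenvalues above $2\mu_t$ is at most
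$$b\rho_t+\frac1{4b\mu_t^2}\sum_i\|N_{t,i}\|_{S_4}^4 .$$
By (8) and Markov's inequality, except with conditional probability $2^{-t}/40$, this is at most
$$b\bar\rho_t+10C_0Kd\,(2/2500)^t\le C_3Kd\,2^{-t}$$
for a suitable $C_3$. The count is an integer, so $G_t$ then holds.

Sum these failure probabilities and (9) according to the first failure. With probability at least $0.9$, we have $\rho_t\le\bar\rho_t$ for all $t\le L$.

**Conclusion.** On this event $\rho_L\le\bar\rho_L<1$, so $N_L=Z^{(L)}$. By (7) and (8),
$$\mathcal L(\hat U,\hat V)\le\tau_r+\sqrt{C_0Krd}\,\mu_0=\tau_r+\varepsilon\tau' .$$
The algorithm does not depend on $\tau'$, so we may let $\tau'\downarrow\tau_r$. It uses $bL$ samples, and each output dimension is at most $\sum_tR_t\le2C_3Kd$. $\blacksquare$

### Proof of Proposition 4.7

Let $\Pi$ be the orthogonal projection onto the cross. For $\hat M$ in the cross,
$$\|M-\hat M\|_F^2=\|M-\Pi M\|_F^2+\|\Pi M-\hat M\|_F^2 .$$
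Every coupling of $\Pi M$ and $\hat M$ extends to one of $M$ and $\hat M$, by drawing $M$ conditionally on $\Pi M$. Taking expectations and minimizing proves the identity. The second statement follows from the Eckart–Young theorem. The minimum is attained by the law of the truncated SVD of $M$. $\blacksquare$

### Proof of Proposition 5.1

Means can be absorbed into $\bar M$, and rescalings into $\mathcal D$.

1. Gaussian integration by parts shows that the score is $\mathbb E[z\mid x]$. Hence $J(x)\preceq I$.

2. The score identity extends by approximation to Lipschitz functions. Applying it to the score itself gives $J(x)=\mathbb E\nabla\psi\preceq\ell I$. Now rescale $x$ by $\sqrt\ell$.

3. Discard constant coordinates and normalize the others, so that $\operatorname{Cov}(x)=I$. Let $s=x_1+x_2+x_3$, fix $j$, and condition on all other coordinates of the three vectors. The $j$th coordinates are then independent with log-concave densities $p_a$, of total variation $b_a=2\sup p_a$.

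   For independent coordinates, $b_a\le2$ by (F1). In the unconditional case $p_a$ is even, so $b_a=2p_a(0)$. Its expectation is twice the marginal density at zero, which is again at most $2$. The $b_a$ are independent, so (F1) bounds the expected conditional Fisher information of $s_j$ by $6$.

   The conditional expectation, given $s$, of this one-dimensional score is the $j$th component $\psi_j$ of the score of $s$. Thus $\mathbb E\psi_j^2\le6$. For $j\ne l$ we have $\mathbb E\psi_j\psi_l=0$, by independence or by sign symmetry. Hence $J(s/\sqrt3)\preceq18I$. Now rescale $x$ by $\sqrt{18}$. $\blacksquare$

### Proof of Proposition 5.2

In both cases $M$ is an affine image of a centered vector $x$ with identity covariance and $\operatorname{Var}(x^\top Qx)\le c\|Q\|_F^2$ for symmetric $Q$. For log-concave laws, (F2) gives $c=8$. For independent coordinates, the variance equals
$$2\sum_{i\ne j}Q_{ij}^2+\sum_iQ_{ii}^2(\mathbb Ex_i^4-1),$$
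so $c=\beta+1$ works. For $F(x)=x^\top Qx+a^\top x+a_0$, it follows that
$$\operatorname{Var}F\le\big(\sqrt c\,\|Q\|_F+|a|\big)^2\le(c/4+1)\big(4\|Q\|_F^2+|a|^2\big)=(c/4+1)\,\mathbb E|\nabla F|^2 .$$

Write $Y=AMB=Y_0+\sum_{j\ge1}x_jY_j$. Then $\sum_{j\ge1}Y_jY_j^\top\preceq C_L(Y)$ and $\sum_{j\ge1}Y_j^\top Y_j\preceq C_R(Y)$. For a fixed vector $w$,
$$\sum_j\mathbb E|\partial_j(YY^\top w)|^2\le2\sum_{j\ge1}\mathbb E|Y_jY^\top w|^2+2\sum_{j\ge1}\mathbb E|YY_j^\top w|^2\le4v(Y)\,w^\top C_L(Y)w .$$
Also $|\mathbb E[YY^\top w]|^2\le v(Y)\,w^\top C_L(Y)w$. Applying the variance bound to each coordinate of $YY^\top w$ gives
$$w^\top\mathbb E(YY^\top)^2w\le(c+5)\,v(Y)\,w^\top C_L(Y)w .$$
The argument for $Y^\top$ is identical. $\blacksquare$

### Proof of Proposition 5.3

1. Let $M=\sqrt{\kappa-1}\,uv^\top+G$, where $u,v,G$ have independent standard Gaussian entries. Its covariance is $\kappa I$, and it is $(\kappa,1)$-smooth by Proposition 5.1. We have $0<\tau_1\le\mathbb E\|G\|_F^2=m^2$, while $\mathcal L(U,V)\ge\kappa(m-R)^2$.

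2. Choose a uniformly random set $I\subset\{1,\dots,m\}$ of size $r$, and put $q=1/(K-6)$. Let $M=\sum_{j\in I}x_je_je_j^\top$. Here the $x_j$ are independent, equal $\pm q^{-1/2}$ with probability $q/2$ each, and vanish otherwise. This law is $K$-regular by Proposition 5.2, and $\tau_r=0$.

   A given index in $I$ is absent from all $N$ samples with probability $(1-q)^N\ge e^{-2qN}\ge r^{-1/2}$. So all indices appear with probability at most $e^{-\sqrt r}$. The loss is $\sum_{j\in I}|P_{\hat U}^\perp e_j|^2|P_{\hat V}^\perp e_j|^2$. It vanishes only if $e_j\in\hat U\cup\hat V$ for every $j\in I$, and at most $2R$ indices have this property.

   Given the data, the absent part of $I$ is a uniform subset of at least $m-r$ unused indices. If it is nonempty, the loss therefore vanishes with probability at most $2R/(m-r)$. Averaging over $I$ gives the claim.

3. Let $W$ be a uniformly random $r$-dimensional subspace, and let $M=e_1g^\top$ with $g\sim\mathcal N(0,P_W)$. The two-sided error is at least $\operatorname{tr}(P_WP_{\hat V}^\perp)$. The observed vectors span an $N$-dimensional subspace $W_0\subset W$. By rotation invariance,
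$$\mathbb E[P_W\mid\text{data}]=P_{W_0}+\frac{r-N}{m-N}P_{W_0}^\perp .$$
Since $\operatorname{tr}(P_{W_0}^\perp P_{\hat V}^\perp)\ge m-N-R$, averaging over $W$ proves the bound. $\blacksquare$
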